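\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Gd}{\mathcal G^\dagger}
\newcommand{\Gb}{\bar{\mathcal G}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

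\title{Implicit Kernel Methods Learn Operators with Resonances\\ at Algebraic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of an operator $u\mapsto v$ between Hilbert spaces from $N$ exact input/output pairs, when $v$ solves an unknown equation that may be singular for some inputs. We condition a scalar Gaussian process at the pairs $(u_i,v_i)$ and predict by minimizing its posterior \emph{variance} over $v$. For equations that are linear in $v$ the prediction has a closed form. Suppose that the residual of such an equation is a bounded linear function of the kernel features, that the inputs and normalized outputs have Kolmogorov widths $O(n^{-s})$, and that the stability constant is below $\tau$ with probability $O(\tau)$. Then the mean truncated relative error is at most $N^{-s/(1+s)+o(1)}$ with independent samples and $N^{-s+o(1)}$ with greedily chosen samples. Both exponents are minimax optimal for this class. With independent samples, every method that is linear in the training outputs has worst-case error at least of order $(\log N)^{-s-1/2}$. A similar gap occurs for one fixed operator, the continuum version of the Helmholtz benchmark of Batlle, Darcy, Hosseini and Owhadi. There a suitable kernel gives our method error $O(N^{-1/3+\eta})$ for any $\eta>0$, while their radial kernel method, with a stable and accurate encoder and an at most polynomially small nugget, cannot beat a negative power of $\log N$. We also obtain backward error rates for polynomial equations with bounded, possibly nonunique, solutions.
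\end{abstract}

\section{Introduction}

Batlle, Darcy, Hosseini and Owhadi \cite{BDHO} showed that regression with a standard radial kernel competes with neural operators on the usual PDE benchmarks. They proposed it as a baseline, and as a way to find the problems on which such simple methods fail. The general theory of operator learning mostly covers two regimes. Operators of finite smoothness can only be learned at logarithmic rates \cite{KLM}. Operators with a bounded holomorphic extension around the input set can be learned at algebraic rates \cite{ADM,RWZ,HWZ}. Finding further classes of practical interest with algebraic sample complexity is listed as an open challenge in \cite{BFN}.

A solution operator with a resonance is unbounded, and one with a bifurcation may be multivalued, so neither regime applies. The \emph{equation} that relates input and output is nevertheless often a polynomial of low degree. We show that a kernel method can exploit this without being told the equation, and we determine the exponents of the resulting sample complexity.

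\subsection{The learning problem}

Let $\U,\V$ be separable real Hilbert spaces and write $\jp v=(1+\|v\|^2)^{1/2}$.

\begin{problem}\label{prob}
We observe pairs $(u_i,v_i)_{i=1}^N$ in $\U\times\V$ that satisfy an unknown equation $R(u_i,v_i)=0$, where $R$ takes values in a Hilbert space $\W$. Given a new input $u$, approximate a solution of $R(u,v)=0$.
\end{problem}

The data are noiseless and fully observed throughout. Our main case is
\begin{equation}\label{eq:lin}
R(u,v)=A(u)v-b(u),\qquad \sigma(u):=\inf_{\|h\|=1}\|A(u)h\|.
\end{equation}
Where the stability constant $\sigma(u)$ is positive, a solution is unique and we call it $\Gd(u)$. We allow $\sigma$ to vanish. Since $\Gd(u)$ may then have no mean, we assess a predictor $F$ under an input law $\mu$ by the truncated relative error
\begin{equation}\label{eq:risk}
\ell(F;u)=\min\Big\{1,\frac{\|F(u)-\Gd(u)\|}{\jp{\Gd(u)}}\Big\},\qquad \mathcal E(F)=\E\,\ell(F;u).
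\end{equation}
The expectation is over the training data and an independent $u\sim\mu$.

\subsection{Running example}\label{sec:run}

We use the Helmholtz benchmark of \cite[Sec.~4.3.4]{BDHO}, which comes from \cite{dHHQS}. Let $\Omega=(0,1)^2$ and $g\sim\mathcal N(0,(9-\Delta)^{-2})$. We take $\Delta$ to be the Neumann Laplacian on all of $L^2(\Omega)$, constant mode included. The wave speed is $20+\tanh g$ and the squared wavenumber is
\[
u=\vartheta(g),\qquad \vartheta(y)=10^6\,(20+\tanh y)^{-2}.
\]
The output $v$ solves
\begin{equation}\label{eq:helm}
\int_\Omega(\nabla v\cdot\nabla f-uvf)=\int_{0.35}^{0.65}f(x_1,1)\,dx_1\qquad\text{for all }f\in H^1(\Omega).
\end{equation}
There is no damping, and the map $u\mapsto v$ has poles in the support of the input law. The equation itself is affine in $u$ and in $v$.

\subsection{The proposed solution}

Let $S$ be a scalar kernel on $\U$ and $q\ge1$ an integer. Consider a centered scalar Gaussian process (GP) on $\U\times\V$ with covariance
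\begin{equation}\label{eq:Gamma}
\Gamma\big((u,v),(u',v')\big)=S(u,u')\,(1+\ip v{v'})^q .
\end{equation}
A sample of this GP is a random scalar equation. Condition it to vanish at the training pairs and let $P_N(u,v)^2$ be the posterior variance. The posterior mean is zero, so all the information is in $P_N$. We define the prediction $\Gb$ and an error indicator $\rho_N$ by
\begin{equation}\label{eq:est}
\Gb(u)\in\argmin_{v\in\Cc}P_N(u,v),\qquad \rho_N(u)=\inf_{v\in\Cc}\frac{P_N(u,v)}{\jp v^{q}}.
\end{equation}
For \eqref{eq:lin} we take $q=1$ and $\Cc=\V$, and $\Gb(u)$ is computed by one linear solve of size $N$. For equations of degree $q\ge2$ in $v$, we take $\Cc$ to be a closed ball containing the outputs.

As an illustration, let $\U=\V=\R$, $S(u,u')=1+uu'$ and $\Gd(u)=1/u$. Any three distinct samples give $P_3(u,v)=|uv-1|/\sqrt2$, so $\Gb=\Gd$.

We consider two ways of collecting data. In \emph{independent sampling} the pairs are i.i.d. In \emph{greedy sampling} on an input set $\K$, we request a solution at any point $u_{i+1}\in\K$ with
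\begin{equation}\label{eq:greedy}
\rho_i(u_{i+1})\ge\tfrac12\sup_{\K}\rho_i,\qquad i=0,\dots,N-1.
\end{equation}
Neither \eqref{eq:est} nor \eqref{eq:greedy} uses $R$.

\subsection{Convergence guarantees}

\begin{theorem}[Condensed version of Theorems \ref{thm:upper}, \ref{thm:minimax} and \ref{thm:linear}]\label{thm:intro}
Let $\U,\V$ be infinite dimensional, let $q=1$, and let $S(u,u')$ be $(1+\ip u{u'})^p$ with $p\ge1$, or $\exp\ip u{u'}$. Consider the problems \eqref{eq:lin} that satisfy the following, with fixed and sufficiently large constants.
\begin{enumerate}
\item \emph{(Regularity of the equation)} The functions $\ip\omega R$ with $\|\omega\|\le1$ are bounded in the reproducing kernel Hilbert space (RKHS) of $\Gamma$.
\item \emph{(Compactness of the data)} The inputs and the normalized outputs $(1,v)/\jp v$ form sets with Kolmogorov widths $O(n^{-s})$, where $s>0$.
\item \emph{(Frequency of resonances)} $\mu(\sigma\le\tau)=O(\tau)$.
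\end{enumerate}
Then the worst-case value of $\mathcal E(\Gb)$ is
\[
N^{-s/(1+s)+o(1)}\ \text{ under independent sampling},\qquad N^{-s+o(1)}\ \text{ under greedy sampling}.
\]
No method improves the first exponent with independent samples, or the second with adaptive samples from the input set. Under independent sampling, every method that is linear in the training outputs has worst-case error at least $c(\log N)^{-s-1/2}$ for large $N$.
\end{theorem}

The exponent $s$ is optimal already for bounded linear operators. Under these assumptions, poles therefore cost nothing in the exponent when the samples can be chosen.

\begin{theorem}[Condensed version of Theorems \ref{thm:Hup} and \ref{thm:Hlow}]
For the running example, measure the error by $\E\min\{1,\|F-v\|_{L^2}/\|v\|_{L^2}\}$. For each $\eta>0$, the estimator \eqref{eq:est} with $S(u,u')=1+\ip u{u'}_{L^2}$ and a suitable Sobolev space $\V$ has error $O(N^{-1/3+\eta})$ under independent sampling and $O(N^{-1/2+\eta})$ under greedy sampling. In contrast, any expansion in $N$ Mat\'ern, rational quadratic or Gaussian kernels of the $L^2$ distance, with polynomially bounded coefficients, has error at least $c(\log N)^{-3}$ for large $N$.
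\end{theorem}

\subsection{Summary of contributions}

\begin{enumerate}
\item \textbf{Algebraic rates across singularities.} The rates do not depend on the dimensions of $\U$ and $\V$, and they require neither a local equation nor a bounded solution operator. For Fredholm equations of the second kind, the width assumption on the outputs follows from the one on the inputs, with an arbitrarily small loss in $s$ (Proposition \ref{prop:fred}). For nonlinear equations with bounded solutions we control the backward error without assuming uniqueness or stability (Theorem \ref{thm:upper}).
\item \textbf{Optimal exponents.} We determine the minimax exponents of the class in Theorem \ref{thm:intro}. They differ for independent and adaptive sampling.
\item \textbf{An exponential gap.} On this class, regression with any fixed operator-valued kernel needs a number of independent samples that is exponential in a power of the inverse error. Regularized radial kernel regression needs that many on the running example alone, however its length scale is tuned.
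\end{enumerate}

\subsection{Review of relevant literature}

\paragraph{Rates for operator learning.}
The error analysis of \cite{BDHO} has been developed further in \cite{Kempf,SYZ}. Fast kernel rates for analytic operators with finitely many parameters are proved in \cite{AHRS}. Algebraic rates in infinite dimensions, and their optimality, are studied for holomorphic operators in \cite{ADM,RWZ,HWZ}. The hypotheses of this theory exclude poles in the input set.

\paragraph{Learning a graph or an equation.}
The idea of recovering a function by minimizing a Christoffel--Darboux kernel of its graph over the output variable is due to Marx, Pauwels, Weisser, Henrion and Lasserre \cite{Marx}. They used it for discontinuous functions of finitely many variables, given moments of a measure on the graph. Our estimator is a version of that idea for finite samples in Hilbert spaces. Related methods estimate supports \cite{DRT} and vanishing ideals \cite{Livni}. Operator inference \cite{PW} and kernel equation learning \cite{Jal} fit an equation of prescribed form and then solve it.

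\paragraph{Rational and reduced order models.}
Rational surrogates are a standard tool for resonant problems with one or a few parameters \cite{IA,Prad}. Greedy reduced bases attain the rate of the Kolmogorov widths \cite{Binev,DPW}, and are normally driven by the residual of a known, uniformly stable equation. We use the determinant argument of \cite{DPW}, which was applied to kernel interpolation in \cite{SH}. Our width estimates use standard sparse tensor and thresholding arguments, and are close to results on widths under holomorphic maps \cite{CD,LZ}. We know of no earlier minimax rates, or separation from linear methods, for operators with poles and infinite-dimensional inputs.

\subsection{Outline of the article}
Section \ref{sec:frame} develops the estimator. Upper and lower bounds are proved in Sections \ref{sec:conv} and \ref{sec:low}, and Section \ref{sec:helm} treats the running example. The letters $c,C$ denote positive constants that do not depend on $N$.

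\section{The RKHS/GP framework on the graph}\label{sec:frame}

We use kernels of the form
\begin{equation}\label{eq:S}
S(u,u')=\sum_{p\ge0}\beta_p\ip u{u'}^p,\qquad \beta_p\ge0,\quad \beta_0,\beta_1>0,\quad \beta_p^{1/p}\to0 .
\end{equation}
With Hilbert tensor products, $S$ and $\Gamma$ have the feature maps
\[
\Phi(u)=\bigoplus_{p\ge0}\sqrt{\beta_p}\,u^{\otimes p},\qquad \Psi(u,v)=\Phi(u)\otimes(1,v)^{\otimes q},
\]
and the posterior standard deviation is
\begin{equation}\label{eq:P}
P_N(u,v)=\dist\big(\Psi(u,v),\spn\{\Psi(u_i,v_i):i\le N\}\big).
\end{equation}
Multiplying $\Phi$ by a positive scalar function changes neither this span nor the minimizers in \eqref{eq:est}. Hence the Gaussian kernel with length scale $l$ gives the same prediction as $\exp(\ip u{u'}/l^2)$, which is of the form \eqref{eq:S}.

\subsection{A representer formula}

If $\Cc$ is a closed ball, the minimum in \eqref{eq:est} is attained. Indeed $v\mapsto\Psi(u,v)$ is weakly continuous on bounded sets, and the distance to a subspace is weakly lower semicontinuous. In the linear case the minimizer is explicit.

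\begin{proposition}\label{prop:rep}
Let $q=1$ and $\Cc=\V$. Put $k_i=S(u,u_i)$ and
\[
M_{ij}=S(u_i,u_j)+\ip{v_i}{v_j}\Big(S(u_i,u_j)-\frac{k_ik_j}{S(u,u)}\Big).
\]
With $M^+$ the pseudoinverse, a minimizer in \eqref{eq:est} is
\begin{equation}\label{eq:rep}
\Gb(u)=\sum_{i=1}^N (M^+k)_i\,\frac{k_i}{S(u,u)}\,v_i .
\end{equation}
\end{proposition}

\begin{proof}
Split each $\Phi(u_i)$ into its components parallel and orthogonal to $\Phi(u)$. For $a\in\R^N$ this gives
\[
\Big\|\Psi(u,v)-\sum_ia_i\Psi(u_i,v_i)\Big\|^2
=S(u,u)-2a^Tk+a^TMa+S(u,u)\Big\|v-\sum_i\frac{a_ik_i}{S(u,u)}v_i\Big\|^2 .
\]
Minimizing over $v$ removes the last term. The remaining quadratic is nonnegative, so it is minimized at $a=M^+k$.
\end{proof}

Thus $M$ is the usual kernel matrix plus a regularizer that depends on the outputs and on the query. Also, $P_N(u,v)^2$ is a quadratic form in $(1,v)$, and $\rho_N(u)^2$ is the bottom of its spectrum.

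\subsection{Admissible equations}

We call $R$ \emph{admissible with norm at most $\Lambda$} if $R=\Rc\Psi$ for a linear operator $\Rc$ into $\W$ with $\|\Rc\|\le\Lambda$. Equivalently, $\ip\omega R$ has RKHS norm at most $\Lambda\|\omega\|$ for all $\omega\in\W$. Only the operator norm of $\Rc$ is bounded, so infinitely many scalar equations are allowed. For $q=1$ an admissible $R$ has the form \eqref{eq:lin}.

\begin{lemma}\label{lem:prod}
Let $X_1,\dots,X_r$ be Hilbert spaces and $D$ a domain. Let $L_1:X_1\to L^2(D)$ and $L_j:X_j\to C_b(D)$, $j\ge2$, be bounded and linear. Then $x_1\otimes\dots\otimes x_r\mapsto\prod_jL_jx_j$ extends to a bounded operator from $X_1\otimes\dots\otimes X_r$ to $L^2(D)$.
\end{lemma}

\begin{proof}
By induction it suffices to take $r=2$. If $(e_i)$ is orthonormal in $X_2$, then $\sum_i|L_2e_i(y)|^2\le\|L_2\|^2$ for each $y\in D$. Hence $|\sum_iL_1x_i(y)L_2e_i(y)|^2\le\|L_2\|^2\sum_i|L_1x_i(y)|^2$. Integrate in $y$ and use $\|\sum_ix_i\otimes e_i\|^2=\sum_i\|x_i\|^2$.
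\end{proof}

A polynomial PDE with bounded coefficients is therefore admissible for kernels of sufficient degree, provided that in each monomial one factor is controlled in $L^2$ and the others pointwise. This is a natural requirement when $\U$ and $\V$ are RKHSs, as in \cite{BDHO}. The maps $L_j$ may be nonlocal.

\subsection{Deterministic error estimates}

\begin{proposition}\label{prop:det}
Let $R$ be admissible with norm at most $\Lambda$ and vanish at the training pairs.
\begin{enumerate}
\item[(a)] If $\Cc$ is a closed ball, then $\|R(u,\Gb(u))\|\le\Lambda\,(\sup_{v\in\Cc}\jp v^q)\,\rho_N(u)$.
\item[(b)] If $q=1$, $\Cc=\V$, $\sigma(u)>0$ and $R(u,\Gd(u))=0$, then $\ell(\Gb;u)\le2\Lambda\rho_N(u)/\sigma(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The operator $\Rc$ vanishes on the span in \eqref{eq:P}. Hence $\|R(u,v')\|\le\Lambda P_N(u,v')$ for all $v'$, which gives (a). For (b), write $v=\Gd(u)$. Then
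\begin{equation}\label{eq:stab}
\sigma(u)\|v'-v\|\le\|R(u,v')\|\le\Lambda P_N(u,v')\qquad\text{for all }v'\in\V.
\end{equation}
We may assume $\rho_N(u)<\sigma(u)/(2\Lambda)$. Take $\rho$ between these two numbers, and $v'$ with $P_N(u,v')\le\rho\jp{v'}$. By \eqref{eq:stab}, $\jp{v'}\le\jp v+\jp{v'}/2$. Therefore $P_N(u,\Gb(u))\le P_N(u,v')\le2\rho\jp v$. Apply \eqref{eq:stab} to $\Gb(u)$ and let $\rho\downarrow\rho_N(u)$.
\end{proof}

\section{Convergence and error analysis}\label{sec:conv}

The Kolmogorov widths of a subset $X$ of a Hilbert space are $d_n(X)=\inf_{\dim H\le n}\sup_{x\in X}\dist(x,H)$. Let $\K\subset\U$ be the input set. Let $\Z\subset\K\times\Cc$ be the set of pairs that can occur as data, with at least one pair for each $u\in\K$.

\begin{condition}\label{cond:main}
For some $s>0$ and $\Lambda\ge1$:
\begin{enumerate}
\item[(i)] $R$ is admissible with norm at most $\Lambda$ and vanishes on $\Z$;
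\item[(ii)] the sets $\K$ and $\{(1,v)/\jp v:(u,v)\in\Z\}$ satisfy $d_n\le\Lambda(n+1)^{-s}$ for all $n\ge0$.
\end{enumerate}
\end{condition}

\begin{condition}\label{cond:weg}
We have $q=1$ and $\Cc=\V$, and $\mu$ is a probability measure on $\K$ with $\mu(\sigma\le\tau)\le\Lambda\tau$ for all $\tau>0$.
\end{condition}

The analysis rests on the normalized features $\xi(u,v)=\Psi(u,v)/\jp v^q$, which stay bounded near a pole. By \eqref{eq:P}, for every $(u,v)\in\Z$,
\begin{equation}\label{eq:rhoxi}
\rho_N(u)\le\dist\big(\xi(u,v),\spn\{\xi(u_i,v_i):i\le N\}\big).
\end{equation}
We first show that $\xi(\Z)$ is close to subspaces of low dimension. We then show that the span of the samples is nearly as good as these subspaces.

\subsection{Widths of the graph}

\begin{lemma}\label{lem:thresh}
Let $t>0$ and $\alpha=1/(1+t)$. Suppose that every $x\in X$ is a countable sum $\sum_\iota x_\iota$, where $\|x_\iota\|\le a_\iota$ and $x_\iota$ lies in a subspace of dimension at most $m_\iota$ that does not depend on $x$. If $\Sigma:=\sum_\iota(a_\iota m_\iota^t)^\alpha<\infty$, then for each $\varepsilon>0$ the set $X$ lies within $\varepsilon$ of a subspace of dimension at most $\Sigma^{1+1/t}\varepsilon^{-1/t}$.
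\end{lemma}

\begin{proof}
Keep the subspaces with $a_\iota\ge\lambda m_\iota$. Since $t\alpha=1-\alpha$, their dimensions sum to at most $\lambda^{-\alpha}\Sigma$, and the other $a_\iota$ sum to at most $\lambda^{1-\alpha}\Sigma$. Choose $\lambda$ so that the latter equals $\varepsilon$.
\end{proof}

Suppose that $d_n(X)\le\Lambda(n+1)^{-s}$. Orthogonalizing nearly optimal subspaces of dimensions $1,2,4,\dots$ in turn gives orthogonal projections $\Pi_j$ with
\begin{equation}\label{eq:dyad}
\operatorname{rank}\Pi_j\le2^j,\qquad x=\sum_{j\ge0}\Pi_jx,\qquad\|\Pi_jx\|\le2^{s+1}\Lambda\,2^{-js}\quad(x\in X).
\end{equation}

\begin{lemma}\label{lem:width}
Under Condition \ref{cond:main}(ii), for $0<t<s$ and $\varepsilon>0$, the set $\xi(\Z)$ lies within $\varepsilon$ of a subspace of dimension at most $C\varepsilon^{-1/t}$. The same holds for $\Phi(\K)$, using only the assumption on $\K$.
\end{lemma}

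\begin{proof}
Expand each of the $p+q$ factors of $\sqrt{\beta_p}\,u^{\otimes p}\otimes((1,v)/\jp v)^{\otimes q}$ by \eqref{eq:dyad}. The term with multi-index $\mathbf j$ lies in a fixed space of dimension at most $2^{|\mathbf j|}$, and its norm is at most $\sqrt{\beta_p}(2^{s+1}\Lambda)^{p+q}2^{-s|\mathbf j|}$. Lemma \ref{lem:thresh} applies with
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{p\ge0}\beta_p^{\alpha/2}\Big((2^{s+1}\Lambda)^\alpha\sum_{j\ge0}2^{-(s-t)\alpha j}\Big)^{p+q},
\end{equation}
which is finite because $\beta_p^{1/p}\to0$. For $\Phi(\K)$, omit the last $q$ factors.
\end{proof}

\subsection{Independent and greedy samples}

\begin{lemma}\label{lem:loo}
Let $\xi_1,\dots,\xi_{N+1}$ be i.i.d.\ in a separable Hilbert space, and let $H$ be a subspace of dimension $n$. For every $\varepsilon>0$,
\[
\Pb\big(\dist(\xi_{N+1},\spn\{\xi_1,\dots,\xi_N\})>2\varepsilon\big)\le\frac{2n}{N+1}+\Pb\big(\dist(\xi_1,H)>\varepsilon\big).
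\]
\end{lemma}

\begin{proof}
Let $r_i$ be the component of $\xi_i$ orthogonal to the other $N$ vectors. Let $J$ be the set of $i$ with $\|r_i\|>2\varepsilon$ and $\dist(\xi_i,H)\le\varepsilon$. For $i\in J$ put $y_i=r_i/\|r_i\|^2$, so that $\ip{y_i}{\xi_j}=\delta_{ij}$. Let $\xi_j^\perp$ be the component of $\xi_j$ orthogonal to $H$.

The matrix $(\ip{y_i}{\xi_j^\perp})_{i,j\in J}$ differs from the identity by a matrix of rank at most $n$. Its nuclear norm is therefore at least $|J|-n$. This norm is also at most $(\sum_J\|y_i\|^2)^{1/2}(\sum_J\|\xi_j^\perp\|^2)^{1/2}\le|J|/2$. Hence $|J|\le2n$, and exchangeability gives $\Pb(N+1\in J)\le2n/(N+1)$.
\end{proof}

\begin{proposition}\label{prop:rho}
Assume Condition \ref{cond:main}(ii) and let $0<t<s$.
\begin{enumerate}
\item[(a)] If the training pairs and $(u,v)$ are i.i.d.\ with any law on $\Z$, then $\Pb(\rho_N(u)>\varepsilon)\le C\varepsilon^{-1/t}/N$ for all $\varepsilon>0$.
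\item[(b)] Under greedy sampling, $\sup_\K\rho_N\le CN^{-t}$, whichever pairs of $\Z$ are returned.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{eq:rhoxi} and Lemmas \ref{lem:width} and \ref{lem:loo}.

For (b), let $G$ be the Gram matrix of $\xi_i=\xi(u_i,v_i)$, $i\le N$. The functions $\rho_i$ decrease with $i$. By \eqref{eq:greedy} and \eqref{eq:rhoxi}, each $\xi_i$ has distance at least $\frac12\sup_\K\rho_N$ from the span of its predecessors. Hence $\sup_\K\rho_N\le2(\det G)^{1/(2N)}$.

Fix $t'\in(t,s)$ and put $n=\lfloor(1-t/t')N\rfloor$. We may assume that $N$ is large. By Lemma \ref{lem:width}, the $\xi_i$ lie within $\varepsilon=CN^{-t'}\le1$ of a space of dimension $n$. The $n$ largest eigenvalues of $G$ sum to at most $CN$, and the others sum to at most $N\varepsilon^2$. The inequality of arithmetic and geometric means gives
\[
\det G\le\Big(\frac{CN}n\Big)^n\Big(\frac{N\varepsilon^2}{N-n}\Big)^{N-n}\le2^NC^n\varepsilon^{2(N-n)}.
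\]
Thus $\sup_\K\rho_N\le C\varepsilon^{t/t'}\le CN^{-t}$.
\end{proof}

\subsection{Convergence theorem}

\begin{theorem}\label{thm:upper}
Assume Condition \ref{cond:main} and let $0<t<s$.
\begin{enumerate}
\item[(a)] Let $\Cc$ be a closed ball. Under greedy sampling,
\[
\sup_{u\in\K}\|R(u,\Gb(u))\|\le CN^{-t}.
\]
Under independent sampling, $\|R(u,\Gb(u))\|\le C(\delta N)^{-t}$ with probability at least $1-\delta$ over the data and the test input, for every $\delta\in(0,1)$.
\item[(b)] Assume Condition \ref{cond:weg} instead. Under greedy sampling, $\mathcal E(\Gb)\le CN^{-t}$. Under independent sampling, for every $x>0$,
\begin{equation}\label{eq:tail}
\Pb\big(\ell(\Gb;u)>x\big)\le C(xN^t)^{-1/(1+t)},\qquad\text{and}\qquad\mathcal E(\Gb)\le CN^{-t/(1+t)}.
\end{equation}
\end{enumerate}
The constants depend only on $s,t,\Lambda,q,(\beta_p)$ and, in (a), on $\sup_{v\in\Cc}\|v\|$.
\end{theorem}

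\begin{proof}
Part (a) combines Propositions \ref{prop:det}(a) and \ref{prop:rho}. For (b), Proposition \ref{prop:det}(b) gives, for all $x,\tau>0$,
\begin{equation}\label{eq:split}
\Pb\big(\ell(\Gb;u)>x\big)\le\Pb(\sigma(u)\le\tau)+\Pb\big(\rho_N(u)>x\tau/(2\Lambda)\big).
\end{equation}
Under independent sampling, the right side is at most $\Lambda\tau+C(x\tau)^{-1/t}/N$. Choose $\tau=(xN^t)^{-1/(1+t)}$ to get the tail bound, and integrate over $x\in(0,1)$. Under greedy sampling, fix $t'\in(t,s)$. The last term of \eqref{eq:split} vanishes for $\tau=CN^{-t'}/x$. Hence $\mathcal E(\Gb)\le\int_0^1\min\{1,CN^{-t'}/x\}\,dx\le CN^{-t}$.
\end{proof}

\begin{example}[Steady Navier--Stokes flow]
On the torus in dimension $d\in\{2,3\}$, let $\U$ and $\V$ be the divergence-free, mean-zero fields in $L^2$ and $H^2$. Let $R(u,v)=-\nu\Delta v+\mathsf P(v\cdot\nabla v)-u$, where $\mathsf P$ is the Leray projection and $\nu>0$ is arbitrary. By Lemma \ref{lem:prod}, $R$ is admissible with $q=2$ and $\W=\U$. Let $\K$ be a ball of $H^k$ for an integer $k\ge1$. Steady solutions exist and form a bounded subset of $H^{k+2}$ \cite{Temam}, so Condition \ref{cond:main} holds with $s=k/d$. Let the solver return any one steady state at each greedy query. Then for every $u\in\K$ and $t<k/d$, the prediction $\Gb(u)$ is an exact steady state for a force within $CN^{-t}$ of $u$ in $L^2$. This includes forces at which the solution bifurcates.
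\end{example}

\subsection{Fredholm equations}

For compact perturbations of the identity, the inputs alone determine the exponents in Theorem \ref{thm:upper}.

\begin{proposition}\label{prop:fred}
Let $q=1$ and $\W=\V$, and let $R(u,v)=v-T(u)v-b(u)$ be admissible, with $T(u)$ compact for $u\in\K$. If $d_n(\K)\le\Lambda(n+1)^{-s}$, then for each $t<s$ the set $\{(1,v)/\jp v:u\in\K,\ R(u,v)=0\}$ has widths $O(n^{-t})$. The constant depends on the equation.
\end{proposition}

\begin{proof}
Since $\beta_0>0$, we can write $T(u)=\mathcal T(\Phi(u))$ and $b(u)=\mathcal B\Phi(u)$ with bounded linear maps $\mathcal T,\mathcal B$. We work in the closed span of $\Phi(\K)$, on which the values of $\mathcal T$ are compact operators. Fix $t<t'<t''<s$. By Lemma \ref{lem:width} and \eqref{eq:dyad}, $\Phi(u)=\sum_jh_j$, where $h_j$ lies in a fixed space of dimension at most $2^j$ and $\|h_j\|\le C2^{-jt''}$.

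Given $\theta>0$, there is an orthogonal projection $\Pi$ of finite rank on $\V$ such that $T_j:=\mathcal T(h_j)(I-\Pi)$ has norm at most $\theta2^{-jt'}$ for all $j$ and all $u\in\K$. For large $j$ this holds with any $\Pi$, and the remaining $j$ involve a bounded set in a finite-dimensional space of compact operators.

Put $y_j=\mathcal Bh_j+\mathcal T(h_j)\Pi v$. A solution satisfies $v=\sum_jy_j+\sum_jT_jv$, so for small $\theta$
\[
v=\sum_{k\ge0}\ \sum_{\mathbf j=(j_0,\dots,j_k)}T_{j_k}\cdots T_{j_1}y_{j_0}.
\]
Each term is multilinear in $h_{j_0},\dots,h_{j_k}$ and $(1,\Pi v)$. It thus lies in a fixed space of dimension at most $(1+\operatorname{rank}\Pi)2^{|\mathbf j|}$, and its norm is at most $C\jp v\theta^k2^{-t'|\mathbf j|}$. For small $\theta$ the series $\sum_k\theta^{k\alpha}(\sum_j2^{-(t'-t)\alpha j})^{k+1}$ converges, and Lemma \ref{lem:thresh} applies.
\end{proof}

\section{Lower bounds}\label{sec:low}

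Let $\U,\V$ be infinite dimensional, and let $\mathfrak P$ be the class of problems satisfying Conditions \ref{cond:main} and \ref{cond:weg}. We assume that $\Lambda$ exceeds a constant depending on $s,\beta_0,\beta_1$. Fix orthonormal vectors $e_*,e_0,e_1,\dots$ in $\U$ and $f_0,f_1,\dots$ in $\V$. The hard instances below depend on $N$, and all methods may know $\mu$.

\subsection{Arbitrary methods}

\begin{theorem}\label{thm:minimax}
Every method $F$ based on $N$ independent samples has $\sup_{\mathfrak P}\mathcal E(F)\ge cN^{-s/(1+s)}$. Every method based on $N$ adaptively chosen inputs in $\K$ has $\sup_{\mathfrak P}\mathcal E(F)\ge cN^{-s}$, even if $\Gd$ is known to be linear.
\end{theorem}

\begin{proof}
Let $\theta_0,\theta_1,\dots$ be independent uniform signs. It suffices to bound the error averaged over them.

For the first claim, put $n=\lceil N^{1/(1+s)}\rceil$ and $r=n^{-s}$. Let $\mu$ give mass $r/(2n)\le1/(2N)$ to each of $re_1,\dots,re_n$, and the remaining mass to $e_0$. Let $\K$ be its support. Take $\W=\V^{n+1}$ and the overdetermined equation
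\[
R(u,v)=\big(\ip u{e_j}(v-\theta_jf_0)\big)_{j=0}^n .
\]
It is admissible with a norm bounded independently of $n$, and its solution at the $j$th atom is $\theta_jf_0$. On $\K$ we have $\sigma(u)=\|u\|$, so $\mu(\sigma\le\tau)\le\tau$. The inputs span $n+1$ dimensions and lie within $r$ of a line, and the normalized outputs lie in a plane. The problem is therefore in $\mathfrak P$. With probability at least $(r/2)(1-1/(2N))^N\ge r/4$, the test input is an atom $re_j$ that is absent from the data. Its sign is then independent of the prediction, and the loss is at least $1/\sqrt2$ with conditional probability at least $1/2$.

For the second claim, put $r=(2N)^{-s}$ and let $\mu$ be uniform on $\K=\{re_1,\dots,re_{2N}\}$. Take $R(u,v)=v-\sum_j\theta_j\ip u{e_j}f_j$. Here $\sigma=1$, and both sets in Condition \ref{cond:main}(ii) span at most $2N+1$ dimensions and lie within $r$ of a line. At least half of the atoms are never queried. At each of these the loss is at least $r/\sqrt2$ with conditional probability at least $1/2$.
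\end{proof}

\subsection{Methods that are linear in the outputs}

Call a method \emph{linear} if $F(u)=F_0(u)+\sum_iW_i(u)v_i$, where $F_0$ and the linear maps $W_i(u)$ may depend on $\mu$ and $u_1,\dots,u_N$, but not on the outputs. This includes the estimators of \cite{BDHO} with any operator-valued kernel, nugget, measurement maps and recovery maps, provided that they are chosen without using the outputs.

The obstruction is that the error a linear combination inherits from the poles of its terms does not average out. We use the following consequence of Boole's identity \cite{Loomis}. For real $a_j,z_j$ and $\lambda>0$,
\begin{equation}\label{eq:boole}
\Big|\Big\{z\in\R:\Big|\sum_j\frac{a_j}{z-z_j}\Big|>\lambda\Big\}\Big|\le\frac4\lambda\sum_j|a_j|.
\end{equation}

\begin{lemma}\label{lem:cauchy}
Let $y_0,\dots,y_m\in\R^n$ be unit vectors with $|\ip{y_i}{y_j}|\le1/2$ for $i\ne j$. Let $(\theta,w)$ be standard Gaussian in $\R^{1+n}$, and put $L_j=\theta+\ip w{y_j}$. There is an absolute constant $c_0>0$ such that, for all real $a_0,\dots,a_m$, the variable $Y=a_0+\sum_{i=1}^ma_i/L_i$ satisfies
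\[
\E\min\{1,|Y-1/L_0|/\jp{1/L_0}\}\ge c_0 .
\]
\end{lemma}

\begin{proof}
By the symmetry $(\theta,w)\mapsto-(\theta,w)$ we may assume $a_0\ge0$. Put $a=\sum_{i\ge1}|a_i|$.

Suppose first that $a\le1/50$. Applying \eqref{eq:boole} in the variable $\theta$ gives $\Pb(Y<-1/4)\le16a/\sqrt{2\pi}<0.13$. Also $\Pb(-2\le L_0<0)>0.4$. With probability at least $1/4$ we thus have $Y\ge-1/4$ and $1/L_0\le-1/2$, and then the loss is at least $1/(2\sqrt5)$.

Now let $a>1/50$ and $\varepsilon\in(0,1)$. For $i\ge1$ with $a_i\ne0$, the event $E_i=\{0<L_i/a_i\le\varepsilon/a\}$ has probability at least $\varepsilon|a_i|/(5a)$. Condition on the component of $(\theta,w)$ orthogonal to $(1,-y_i)$. This fixes $L_i$. Every other $L_j$ becomes an affine function of one standard Gaussian variable, with slope $(1-\ip{y_i}{y_j})/\sqrt2\ge1/(2\sqrt2)$. By \eqref{eq:boole} and the bound on the Gaussian density, the events
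\[
\Big\{\Big|\sum_{j\ge1,\,j\ne i}\frac{a_j}{L_j}\Big|>\frac a{2\varepsilon}\Big\},\qquad\bigcup_{j\ne i}E_j,\qquad\{|L_0|<\sqrt\varepsilon\}
\]
have conditional probabilities at most $C\varepsilon$, $C\varepsilon$ and $C\sqrt\varepsilon$, with $C$ absolute. Fix $\varepsilon\le300^{-2}$ so that these sum to at most $1/2$, and remove the three events from $E_i$.

The resulting events are disjoint and have total probability at least $\varepsilon/10$. On each of them $Y\ge a/(2\varepsilon)\ge3/\sqrt\varepsilon$ and $|1/L_0|\le1/\sqrt\varepsilon$, so the loss equals $1$.
\end{proof}

\begin{theorem}\label{thm:linear}
For large $N$, every linear method based on $N$ independent samples has
\[
\sup_{\mathfrak P}\mathcal E(F)\ge c(\log N)^{-s-1/2}.
\]
\end{theorem}

\begin{proof}
Put $n=\lceil24\log(N+1)\rceil$ and $\delta=n^{-s-1/2}$, and identify $\R^n$ with $\spn\{e_1,\dots,e_n\}$. Under $\mu$, let $u=e_*$ with probability $1-\delta$. Otherwise let $u=n^{-s}(e_0+y)$, with $y$ uniform on the unit sphere of $\R^n$. Define
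\[
R(u,v)=\big\langle e_*+n^{-1/2}(\theta e_0+w),u\big\rangle\,v-\delta f_0 .
\]
Then $\Gd(e_*)=\delta f_0$ and $\sigma(e_*)=1$. On the sphere, $\Gd=f_0/(\theta+\ip wy)$ and $\sigma=\delta|\theta+\ip wy|$; we omit the null set $\{\sigma=0\}$ from $\K$.

Suppose that $|w|^2\ge n/4$ and $\theta^2+|w|^2\le4n$. Then the norm of $R$ and the density of $\ip wy$ are bounded independently of $n$. In particular $\mu(\sigma\le\tau)\le C\tau$. The width bounds hold as in Theorem \ref{thm:minimax}, so the problem is in $\mathfrak P$. A standard Gaussian $(\theta,w)$ satisfies these two inequalities with probability $1-o(1)$.

Draw $(\theta,w)$ in this way and condition on the test input being on the sphere. Two independent uniform unit vectors satisfy $\Pb(|\ip y{y'}|>1/2)\le2e^{-n/8}$. With probability $1-o(1)$, the test input and the training inputs on the sphere thus satisfy the hypothesis of Lemma \ref{lem:cauchy}. Given all inputs, $\ip{F(u)}{f_0}$ has the form of $Y$, with coefficients that do not depend on $(\theta,w)$. Since the loss is at most $1$, the parameters that give problems in $\mathfrak P$ contribute at least $\delta(c_0-o(1))$ to the average error.
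\end{proof}

\section{The Helmholtz benchmark}\label{sec:helm}

We return to Section \ref{sec:run}. Let $H^a$ be the space with norm $\|(1-\Delta)^{a/2}\cdot\|_{L^2}$. For $0<a<1$ this is the Sobolev--Slobodeckij space, so composition with a Lipschitz function maps a ball of radius $r$ into a ball of radius $C(1+r)$. The field $g$ is a Gaussian element of $C(\bar\Omega)$ and of $H^a$ for every $a<1$. By Fernique's theorem these norms have Gaussian tails \cite{Bog}. We write $g=g_0+z$, where the spatial mean $z$ is a nondegenerate Gaussian variable independent of $g_0$.

Let $v_*$ solve \eqref{eq:helm} with $u=-1$. Then \eqref{eq:helm} reads
\begin{equation}\label{eq:Hres}
R(u,v):=v-(1-\Delta)^{-1}\big((1+u)v\big)-v_*=0 .
\end{equation}
The cosine coefficient of $v_*$ with index $k=(k_1,k_2)$ is bounded by $b_{k_1}(1+|k|^2)^{-1}$ for some $b\in\ell^2$. Hence $v_*\in H^a$ for $a<3/2$. In this section the error is
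\[
\mathcal E_2(F)=\E\min\{1,\|F-v\|_{L^2}/\|v\|_{L^2}\}.
\]

\subsection{The implicit kernel method}

\begin{theorem}\label{thm:Hup}
Let $1/4<s<1/2$ and $0<t<s$. Take $\U=L^2$, $\V=H^{2-2s}$, $S(u,u')=1+\ip u{u'}$ and $q=1$. Then the estimator \eqref{eq:rep} satisfies $\mathcal E_2(\Gb)\le CN^{-t/(1+t)}$ under independent sampling. It satisfies $\mathcal E_2(\Gb)\le CN^{-t}$ under greedy sampling on
\[
\K_N=\{u=\vartheta(g):\|g\|_{H^{2s}}\le\log N,\ \sigma(u)>0\}.
\]
\end{theorem}

\begin{proof}
\emph{Admissibility and widths.} Since $1<2-2s<3/2$, the space $\V$ embeds in $C(\bar\Omega)$ and contains $v_*$. By Lemma \ref{lem:prod}, \eqref{eq:Hres} is admissible with $\W=\V$. The inputs are uniformly bounded, so solutions satisfy $\|v-v_*\|_{H^2}\le C\|v\|_{L^2}$. The normalized outputs therefore lie within $Cn^{-s}$ of the span of $(1,v_*)$ and the first $n$ cosines. Also $d_n(\K_N)\le C(\log N)(n+1)^{-s}$. Only $p\le1$ occurs in \eqref{eq:Sigma}, so Lemma \ref{lem:width} and Proposition \ref{prop:rho}(b) hold on $\K_N$ with constants bounded by a power of $\log N$.

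\emph{Resonances.} We use Wegner's argument \cite{Wegner}. Let $\lambda_j$ be the eigenvalues of $-\Delta-u$. From $A(u)^{-1}=I+(-\Delta-u)^{-1}(1+u)$ we get $\sigma(u)\ge c\min\{1,\min_j|\lambda_j|\}$. Only a fixed finite set of indices can have $|\lambda_j|\le1$. Given $g_0$, the values of $z$ with $\|g_0+z\|_\infty\le T$ form an interval. Since $-\vartheta'(y)\ge ce^{-2|y|}$, the min-max principle shows that each $\lambda_j$ increases with slope at least $ce^{-2T}$ on this interval. The density of $z$ is bounded. Taking $T=(\log N)^{2/3}$, we find for all $\tau>0$ that
\begin{equation}\label{eq:wegner}
\Pb(\sigma(u)\le\tau)\le Ce^{2T}\tau+\Pb(\|g\|_\infty>T)\le N^{o(1)}\tau+CN^{-2}.
\end{equation}
In particular $\sigma(u)>0$ almost surely, and $\Pb(u\notin\K_N)\le CN^{-2}$.

\emph{Conclusion.} Fix $t'\in(t,s)$. Under independent sampling, Lemma \ref{lem:loo} gives $\Pb(\rho_N(u)>\varepsilon)\le N^{-1+o(1)}\varepsilon^{-1/t'}+CN^{-2}$. Under greedy sampling, $\rho_N\le N^{-t'+o(1)}$ on $\K_N$. Insert these bounds and \eqref{eq:wegner} into \eqref{eq:split}, and choose $\tau$ as before. This gives $\mathcal E(\Gb)\le N^{-t'/(1+t')+o(1)}$ and $\mathcal E(\Gb)\le N^{-t'+o(1)}$, respectively. Finally, testing \eqref{eq:helm} with $f=1$ shows that $\|v\|_{L^2}\ge c$. Hence $\jp v\le C\|v\|_{L^2}$ and $\mathcal E_2\le C\mathcal E$.
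\end{proof}

\subsection{Radial kernel regression}

Let $X$ be either the wave speed or the squared wavenumber. In both cases $X=\vartheta_0(g)$, where $\vartheta_0$ is bounded and holomorphic on a strip around $\R$, and $\vartheta_0'\neq0$ on $\R$.

\begin{condition}\label{cond:rbf}
Fix $B\ge1$ and $m\ge0$. The predictor is
\[
F(X)=\sum_{i=1}^N\kappa_i\big(|\phi(X)-y_i|^2\big)F_i,\qquad\sum_{i=1}^N\|F_i\|_{L^2}\le N^B,
\]
where $\kappa_i(r)=\int_{[0,\infty)} e^{-\lambda r}d\nu_i(\lambda)$ for probability measures $\nu_i$, and the centers $y_i$ are arbitrary. The encoder $\phi$ is a linear map into a Hilbert space with $|\phi(f)|\le\|f\|_\infty$. It has a linear recovery map $\psi$ with
\[
\|\psi y\|_{H^{-m}}\le B|y|,\qquad\E\|\psi\phi(X)-X\|_{H^{-m}}\le BN^{-1/B}.
\]
\end{condition}

The Mat\'ern, rational quadratic and Gaussian kernels have this form for every length scale. With $m=0$, the encoder may be the inclusion into $L^2$, the normalized values on a uniform grid of spacing at most $N^{-c}$, or the projection on at least $N^c$ leading principal components of the law of $X$. Positive $m$ allows smoothing preconditioners such as $(1-\Delta)^{-m/2}$.

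The regularized estimator of \cite[Sec.~2.2]{BDHO} with a diagonal radial kernel and nugget $\gamma$ has $\sum_i\|F_i\|\le N\gamma^{-1}\max_i\|\tilde v_i\|_{L^2}$, where $\tilde v_i$ are the reconstructed training outputs. Under independent sampling, \eqref{eq:wegner} gives $\max_i\|v_i\|_\V\le CN^2$ with probability tending to one. On this event the coefficient bound holds whenever $\gamma^{-1}$ and the norm of $v\mapsto\tilde v$ from $\V$ to $L^2$ are polynomially bounded in $N$. Within these limits, all hyperparameters may be tuned on the data.

\begin{theorem}\label{thm:Hlow}
There are $c>0$ and $N_0$, depending only on $B$ and $m$, such that for $N\ge N_0$ every predictor satisfying Condition \ref{cond:rbf} has
\[
\Pb\Big(\|F(X)-v\|_{L^2}>\tfrac12\|v\|_{L^2}\Big)\ge c(\log N)^{-2m-3}.
\]
\end{theorem}

\begin{proof}
Norms without a subscript are in $L^2$. For fixed $g_0$, write $v(z)$ and $F(z)$ for the solution and the prediction at $g=g_0+z$.

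\emph{Step 1: there are poles.} Since $10^3/(16\pi)\in(19,21)$, there is a real $z_*$ with $\vartheta(z_*)=256\pi^2$. For $g_0=0$ and complex $z\ne z_*$ near $z_*$, testing \eqref{eq:helm} with $\cos(16\pi x_2)$ gives
\[
\int_\Omega v(z)\cos(16\pi x_2)\,dx=\frac{0.3}{256\pi^2-\vartheta(z)} .
\]
So for small $r>0$, the problem is uniquely solvable on the circle $|z-z_*|=r$, and $\oint v(z)\,dz\ne0$. Both facts persist for $\|g_0\|_\infty\le r_0$ if $r_0$ is small. By the analytic Fredholm theorem, $v$ is meromorphic in the disc, and it must have a pole $z_0=z_0(g_0)$ there.

For small $r$ and $r_0$, the function $\operatorname{Im}\vartheta(g_0+z)$ has one sign on $\Omega$ and modulus at least $c|\operatorname{Im}z|$. Taking the imaginary part of the quadratic form gives $\|(-\Delta-u)^{-1}\|\le C/|\operatorname{Im}z|$. The pole is therefore real and simple. Hence, for some integer $L$ depending on $g_0$,
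\begin{equation}\label{eq:pole}
\|g_0\|_{H^{1/2}}\le L,\qquad L^{-1}\le|z-z_0|\,\|v(z)\|\le L\quad\text{for }0<|z-z_0|\le L^{-1}.
\end{equation}
A centered Gaussian measure on $C(\bar\Omega)$ charges every ball around zero. We can thus fix $L$ so that the set $\mathcal A$ of those $g_0$ that satisfy $\|g_0\|_\infty\le r_0$ and \eqref{eq:pole} has positive probability. It does not depend on $N$ or $F$.

\emph{Step 2: most poles are far from all centers.} Put $\delta=c_1(\log N)^{-2m-1}$. Consider the fields $g$ with
\[
g_0\in\mathcal A,\qquad|z-z_*|\le2r,\qquad\|\psi\phi(X)-X\|_{H^{-m}}\le\delta .
\]
If two of them have encodings within $\delta$ of the same center, then $\|X-X'\|_{H^{-m}}\le C\delta$. Interpolating with the uniform $H^{1/2}$ bound, and inverting $\vartheta_0$ on a compact interval, gives $\|g-g'\|\le C\delta^{1/(2m+1)}$.

The first $n$ cosine coefficients of $g$ are independent, with standard deviations at least $c/n$. Every $L^2$ ball of radius $\varepsilon$ thus has probability at most $(Cn\varepsilon)^n$. Take $n=\lceil3\log N\rceil$ and $c_1$ small. Then the fields considered that lie within $\delta$ of a given center have probability at most $N^{-3}$. A union bound and Markov's inequality give
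\begin{equation}\label{eq:near}
\Pb\big(g_0\in\mathcal A,\ |z-z_*|\le2r,\ \min_i|\phi(X)-y_i|\le\delta\big)\le N^{-2}+BN^{-1/B}/\delta=o(\delta).
\end{equation}
The map $z\mapsto\phi(X)$ is uniformly Lipschitz. If its value at $z_0$ is within $\delta/2$ of a center, the event in \eqref{eq:near} holds for an interval of $z$ of length $c\delta$. The density of $z$ is bounded below on compact sets, so such $g_0$ have probability $o(1)$. Discarding them leaves a set $\mathcal A'$ with $\Pb(\mathcal A')\ge\Pb(\mathcal A)/2$.

\emph{Step 3: near the pole, $F$ is close to a polynomial of low degree.} Fix $g_0\in\mathcal A'$ and put $Y_i(z)=\phi(\vartheta_0(g_0+z))-y_i$ for complex $z$. Let $h=c_2\delta$ with $c_2$ small. For $|z-z_0|\le2h$ we have $|Y_i(z)-Y_i(z_0)|<\delta/4\le|Y_i(z_0)|/2$. The bilinear square $Y_i\cdot Y_i$ then has real part $|\operatorname{Re}Y_i|^2-|\operatorname{Im}Y_i|^2>0$. On the right half-plane each $\kappa_i$ is holomorphic and bounded by $1$. Hence $F$ is holomorphic on this disc, with $\|F\|\le N^B$. By Cauchy's estimates, its Taylor polynomial $Q$ of degree $D=\lceil B\log_2N\rceil$ satisfies $\|F-Q\|\le1$ on $J=[z_0-h,z_0+h]$.

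\emph{Step 4: such a polynomial cannot follow the pole.} We use two classical inequalities \cite[Sec.~5.1]{BE} for a polynomial $p$ of degree $k$ on $[-1,1]$. Remez: if $|p|\le1$ outside a set of measure $\eta\le1$, then $\|p\|_\infty\le e^{5k\sqrt\eta}$. Bernstein: $|p'(x)|\le k(1-x^2)^{-1/2}\|p\|_\infty$. Both extend to $L^2$-valued polynomials by testing against unit vectors.

Let $J'=\{z\in J:\|F(z)-v(z)\|>\|v(z)\|/2\}$, and suppose that $|J'|\le h/D^2$. By \eqref{eq:pole}, the polynomial $(z-z_0)Q(z)$ is bounded by $2L+1$ on $J\setminus J'$. By Remez's inequality it is bounded by $CL$ on $J$. It vanishes at $z_0$, so Bernstein's inequality gives $\|Q(z)\|\le CLD/h$ for $|z-z_0|\le h/2$. But for $0<|z-z_0|\le h/D^2$ we have $\|v(z)\|\ge D^2/(Lh)$, which exceeds $2\|F(z)\|$ for large $N$. Thus $|J'|\ge2h/D^2$, a contradiction.

Hence $|J'|>h/D^2\ge c(\log N)^{-2m-3}$ for every $g_0\in\mathcal A'$. Integrating over $z$ and $g_0$ completes the proof.
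\end{proof}

Theorem \ref{thm:Hlow} is asymptotic, and its constant contains the probability of nearly resonant inputs, which may be very small. It does not conflict with the good accuracy reported in \cite{BDHO} at a fixed sample size.

\section{Conclusions}

For the class studied here, sample complexity is governed by the regularity of the equation and the widths of the data, even though the solution operator may have poles. Linear kernel regression converges at best logarithmically on this class. The same kernels attain the optimal algebraic exponents when they are used on the graph of the operator.

Several questions remain. Our rates assume exact data and count samples only. Formula \eqref{eq:rep} needs a linear solve for each query, and we have not bounded the cost of the greedy search or of the nonconvex minimization for $q\ge2$. The first bound in Theorem \ref{thm:minimax} uses an overdetermined equation, so smaller classes may admit better exponents; in particular we do not claim that $1/3$ and $1/2$ are optimal for the Helmholtz benchmark. Finally, it would be useful to know whether admissibility can be weakened to bounded holomorphy of $R$ without a loss in the exponents.

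\begin{thebibliography}{99}\small
\bibitem{ADM} B.~Adcock, N.~Dexter, and S.~Moraga, \emph{Optimal deep learning of holomorphic operators between Banach spaces}, NeurIPS (2024), arXiv:2406.13928.
\bibitem{AHRS} G.~S. Alberti, M.~Holzleitner, L.~Rosasco, and M.~Santacesaria, \emph{Kernel-based learning of analytic operators and parametric PDEs}, arXiv:2611.09612.
\bibitem{BDHO} P.~Batlle, M.~Darcy, B.~Hosseini, and H.~Owhadi, \emph{Kernel methods are competitive for operator learning}, J. Comput. Phys., 496 (2024), arXiv:2304.13202.
\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011).
\bibitem{Bog} V.~I. Bogachev, \emph{Gaussian Measures}, AMS, 1998.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
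\bibitem{BFN} S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen, \emph{A short tour of operator learning theory: Convergence rates, statistical limits, and open questions}, arXiv:2603.00819.
\bibitem{CD} A.~Cohen and R.~DeVore, \emph{Kolmogorov widths under holomorphic mappings}, IMA J. Numer. Anal., 36 (2016).
\bibitem{dHHQS} M.~V. de Hoop, D.~Z. Huang, E.~Qian, and A.~M. Stuart, \emph{The cost-accuracy trade-off in operator learning with neural networks}, J. Mach. Learn., 1 (2022).
\bibitem{DRT} E.~De Vito, L.~Rosasco, and A.~Toigo, \emph{Learning sets with separating kernels}, Appl. Comput. Harmon. Anal., 37 (2014).
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013).
\bibitem{HWZ} L.~D. Hoang, S.~Wang, and J.~Zech, \emph{Minimax operator learning for holomorphic maps between Hilbert spaces}, arXiv:2610.07295.
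\bibitem{IA} A.~C. Ionita and A.~C. Antoulas, \emph{Data-driven parametrized model reduction in the Loewner framework}, SIAM J. Sci. Comput., 36 (2014).
\bibitem{Jal} Y.~Jalalian, J.~F. Osorio Ramirez, A.~Hsu, B.~Hosseini, and H.~Owhadi, \emph{Data-efficient kernel methods for learning differential equations and their solution operators: Algorithms and error analysis}, arXiv:2503.01036.
\bibitem{Kempf} R.~Kempf, \emph{Kernel-based operator learning: Error analysis, budget allocation, and a physics-informed extension}, arXiv:2607.06287.
\bibitem{KLM} N.~B. Kovachki, S.~Lanthaler, and H.~Mhaskar, \emph{Data complexity estimates for operator learning}, arXiv:2405.15992.
\bibitem{LZ} Y.~Li and G.~Zhang, \emph{Nearly optimal Kolmogorov widths under holomorphic mappings}, arXiv:2608.05581.
\bibitem{Livni} R.~Livni, D.~Lehavi, S.~Schein, H.~Nachlieli, S.~Shalev-Shwartz, and A.~Globerson, \emph{Vanishing component analysis}, ICML (2013).
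\bibitem{Loomis} L.~H. Loomis, \emph{A note on the Hilbert transform}, Bull. Amer. Math. Soc., 52 (1946).
\bibitem{Marx} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, and J.~B. Lasserre, \emph{Semi-algebraic approximation using Christoffel--Darboux kernel}, Constr. Approx., 54 (2021).
\bibitem{PW} B.~Peherstorfer and K.~Willcox, \emph{Data-driven operator inference for nonintrusive projection-based model reduction}, Comput. Methods Appl. Mech. Engrg., 306 (2016).
\bibitem{Prad} D.~Pradovera, \emph{Interpolatory rational model order reduction of parametric problems lacking uniform inf-sup stability}, SIAM J. Numer. Anal., 58 (2020).
\bibitem{RWZ} N.~Reinhardt, S.~Wang, and J.~Zech, \emph{Statistical learning theory for neural operators}, arXiv:2412.17582.
\bibitem{SH} G.~Santin and B.~Haasdonk, \emph{Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation}, Dolomites Res. Notes Approx., 10 (2017).
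\bibitem{SYZ} L.~Shi, J.-Q. Yang, and D.-X. Zhou, \emph{Resolution-independent analysis of encoder--decoder operator learning via limiting kernels}, arXiv:2609.13798.
\bibitem{Temam} R.~Temam, \emph{Navier--Stokes Equations and Nonlinear Functional Analysis}, 2nd ed., SIAM, 1995.
\bibitem{Wegner} F.~Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B, 44 (1981).
\end{thebibliography}

\end{document}
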